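\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\tran}{^{\top}}
\newcommand{\pmt}{\overline{\theta}}
\newcommand{\bay}{\theta^{\mathrm{bay}}}
\newcommand{\ALG}{\ensuremath{\mathtt{ALG}}\xspace}
\newcommand{\bg}{BatchBayesGreedy\xspace}
\newcommand{\fg}{BatchFreqGreedy\xspace}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof that Greedy almost Dominates\\ in Smoothed Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

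\begin{document}
\maketitle

\begin{abstract}
A bandit algorithm usually has to give up some present reward in order to learn. Raghavan, Slivkins, Vaughan and Wu showed that this is nearly unnecessary in linear contextual bandits with slightly perturbed contexts: on every instance, the batched greedy algorithm almost matches the Bayesian regret of any other algorithm. We give a short, self-contained proof of their theorem, for both the Bayesian and the least-squares greedy algorithm, with perturbations that may be correlated across actions. The main observation is that the greedily chosen context has a bounded density in every direction. This removes the need for truncated Gaussians, matrix concentration, and error bounds for least squares. It also shows that the theorem's lower bound on the eigenvalues of the prior covariance is unnecessary.
\end{abstract}

\section{Introduction}

A learner who sees only the outcomes of its own decisions faces a tradeoff. It can \emph{explore}, taking an apparently inferior action for what it may reveal, or \emph{exploit}, taking the action that looks best. The \emph{greedy algorithm} only exploits. It is easy to deploy and asks no user to pay for the benefit of later ones, but in general it can stay with a bad action forever.

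Such failures disappear when the data are diverse enough. For linear contextual bandits, Kannan et al.~\cite{KMRWW} showed that small Gaussian perturbations of the contexts give the greedy algorithm regret $\tilde O(\sqrt T)$ over $T$ rounds. Raghavan et al.~\cite{RSVW} proved an instance-by-instance guarantee. Suppose the greedy algorithm updates its estimate once per batch of $Y$ rounds, with $Y$ at least polylogarithmic in $T$. Then its Bayesian regret is at most $Y$ times that of any other algorithm over $T/Y$ rounds, plus a small additive term.

The idea of their proof is that one batch of greedy data can simulate one round of the competitor. Carrying it out takes considerable work. One classifies rounds as good or bad, imports variance bounds for truncated Gaussians from \cite{KMRWW}, and combines a tail bound for geometric variables with a matrix Chernoff bound. The least-squares version needs a second eigenvalue bound and a bound on the estimation error. Further lemmas control regret conditional on the failure of these bounds.

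\subsection*{Our contributions}

We keep the simulation idea and replace the machinery around it with two short lemmas. The first says that every one-dimensional projection of the chosen context has a bounded density. The second turns this into a lower tail bound for the smallest eigenvalue of a batch's covariance matrix, by a union bound over finitely many directions. The tail bound is strong enough to control the expected \emph{inverse} of the eigenvalue, and the least-squares case then follows from one identity. Beyond elementary probability and linear algebra, we use only two textbook inequalities for Gaussians.

The resulting bounds have explicit constants. The least-squares bound holds for every nondegenerate Gaussian prior, whereas \cite{RSVW} requires the eigenvalues of its covariance to be at least $\rho^{-4}/T$, where $\rho$ is the perturbation size.

\subsection*{Map of the paper}

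Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model. Section~\ref{sec:results} states the theorem, Section~\ref{sec:overview} explains the approach, and Section~\ref{sec:analysis} contains the proof. The appendix is not part of the proof. It shows that two conventions used implicitly in \cite{RSVW} are necessary.

\section{Related Work}\label{sec:related}

\subsection*{Positive results on the greedy algorithm}

The result we reprove is Theorem~4.1 of Raghavan et al.~\cite{RSVW}, announced in \cite{RSVW18}; we know of no proof other than theirs. We take two ideas from them: simulating a reward by adding noise to a linear combination of one batch's rewards, and comparing the least-squares estimate with the posterior mean given the same data.

Bastani et al.~\cite{BBK} analyze the greedy algorithm under a different diversity condition. Kannan et al.~\cite{KMRWW} introduced the perturbation model and used the fact that an arm is chosen when its perturbation exceeds a threshold. For independent perturbations of $K$ arms, Sivakumar et al.~\cite{SWB} bound the second-moment matrix of the chosen context from below by $\Omega(\rho^2/\log K)\,I$. Our Lemma~\ref{lem:density} is a density bound at the same scale. These three papers do not compare the greedy algorithm with other algorithms on a given instance.

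\subsection*{Technical aspects}

In the direction of the algorithm's own estimate, Lemma~\ref{lem:density} is a form of Nazarov's inequality for Gaussian maxima \cite{Nazarov,KOS,CCK}. We adapt the argument behind that inequality to all directions.

Koltchinskii and Mendelson~\cite{KM} bound smallest eigenvalues using only anti-concentration. Mourtada~\cite{Mourtada} obtains tail and inverse-moment bounds like those of our Lemma~\ref{lem:eig}, under a more general hypothesis, by a PAC-Bayesian argument. Our proof instead uses a classical fact about orthogonal $\ell_1$ fitting: an optimal hyperplane passes through data points (see, e.g., \cite{SW}). The ensuing union bound is in the style of sample compression \cite{LW}. Finally, the simulation is an instance of Blackwell's comparison of experiments \cite{Blackwell}, worked out for linear Gaussian experiments by Hansen and Torgersen~\cite{HT}.

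\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{RSVW}. A latent vector $\theta\in\R^d$ is drawn from a prior with $\E\|\theta\|<\infty$, so that posterior means exist. In each round $t\le T$, the learner sees a tuple of at most $K$ \emph{contexts} $x_a\in\R^d$, one for each available arm $a$. The tuples are drawn from a fixed distribution $D$, independently of each other and of $\theta$. The learner picks one context $x_t$ and observes the reward $r_t=\theta\tran x_t+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Let
\[
  V(u)=\E_D\big[\max_a u\tran x_a\big],\qquad u\in\R^d .
\]
The \emph{Bayesian regret} is $\sum_{t\le T}\big(\E V(\theta)-\E[\theta\tran x_t]\big)$. Each summand is nonnegative.

\subsection*{Data diversity}

Under \emph{perturbed context generation}, a draw from $D$ is produced as follows. First come the available arms, their means $\mu_a$ with $\|\mu_a\|\le 1$, a family $\mF$ of sets of arms, and sizes $\rho_S>0$ for $S\in\mF$. All of these may be random. Then
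\[
  x_a=\mu_a+\sum_{S\in\mF:\,a\in S}\rho_S\,g_S ,
\]
where the $g_S\sim\mN(0,I)$ are drawn independently. Every arm belongs to some $S$ with $\rho_S\ge\rho$, where $\rho>0$ is the \emph{perturbation size}. We write $\sigma\geq\rho$ for an upper bound on the total standard deviation $(\sum_{S\ni a}\rho_S^2)^{1/2}$ of any arm. In the two basic cases, independent perturbations and one common perturbation, $\sigma=\rho$.

\subsection*{Batched greedy algorithms}

The rounds are split into $n=\lceil T/Y\rceil$ consecutive batches $B_1,\dots,B_n$ of length $Y$; the last may be shorter. The history $h_j$ lists the pairs $(x_t,r_t)$ from the first $j$ batches. A \emph{batch-greedy-style} algorithm computes a vector $w_j$ from $h_{j-1}$ and, throughout $B_j$, picks the arm maximizing $w_j\tran x_a$. Ties are broken by a fixed order on the arms.

\bg takes $w_j$ to be the posterior mean $\bay_j=\E[\theta\mid h_{j-1}]$. \fg takes the least-squares estimate of $\theta$ from $h_{j-1}$, with $w_1$ an arbitrary fixed vector. The \emph{batch covariance matrix} is $Z_j=\sum_{t\in B_j}x_tx_t\tran$, and $\lambda_j$ is its smallest eigenvalue.

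\subsection*{Notation and two Gaussian facts}

Norms are Euclidean, and $\tilde O(\cdot)$ hides $\polylog(T)$ factors. Set
\[
  \kappa=\frac{1+\sqrt{2\log K}}{\rho},\qquad
  R=1+\sigma\Big(\sqrt d+\sqrt{2\log (KT^3)}\Big),\qquad
  W=2+2\sigma\sqrt{2\log K}.
\]
A standard Gaussian $g\in\R^d$ satisfies $\Pr[\|g\|>\sqrt d+s]\le e^{-s^2/2}$ for $s\ge0$. The maximum of at most $K$ centered Gaussians of variance at most $s^2$, however correlated, has mean at most $s\sqrt{2\log K}$. (See \cite{BLM} for both.) Hence a tuple drawn from $D$ satisfies
\begin{align}
  \Pr\big[\max_a\|x_a\|>R\big]&\le T^{-3}, \label{eq:radius}\\
  \E\big[\max_{a,a'}u\tran(x_a-x_{a'})\big]&\le W\|u\|
     \qquad\text{for each fixed }u\in\R^d. \label{eq:width}
\end{align}

\section{Statement of the Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Assume perturbed context generation, and let $Y\ge Y_0:=(88\,\kappa R)^2$. Let \ALG be any bandit algorithm, and let $R_0(n)$ be its Bayesian regret over $n=\lceil T/Y\rceil$ rounds of a given instance. On that instance:
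\begin{itemize}
\item[(a)] The Bayesian regret of \bg is at most
\[
  Y\,R_0(n)+\frac{2W\,\E\|\theta\|}{T}.
\]
\item[(b)] If the prior is $\mN(\pmt,\Sigma)$ with $\Sigma$ invertible, the Bayesian regret of \fg is at most
\[
  Y\,R_0(n)+\frac{2W\,\E\|\theta\|}{T}+WY\|\pmt\|
   +2\,(44\kappa)^2\,W\,(1+\log T)\sqrt{\tr\Sigma^{-1}} .
\]
\end{itemize}
\end{theorem}

\begin{remark}[The form stated in \cite{RSVW}]\label{rem:source}
The analysis in \cite{RSVW} takes $\rho\le1/\sqrt d$, $K\le T/4$ (their Lemma~6.2), and $\sigma=\tilde O(\rho)$ (their equation~(6.1)). Then $R$, $W$ and $\rho\kappa$ are all $\tilde O(1)$, so
\[
  Y_0=\polylog(T)/\rho^2 .
\]
Their $\tilde O(\cdot)$ also absorbs $\E\|\theta\|$ in part (a) and $\|\pmt\|$ in part (b). Thus (a) reads $Y R_0(n)+\tilde O(1/T)$.

In (b), the term $WY\|\pmt\|$ pays for the first batch, when there are no data. Their proof charges $\tilde O(1/\rho^2)$ initial rounds for this, which presumes $Y=\tilde O(1/\rho^2)$. Since $\E\|\theta\|\le\|\pmt\|+\sqrt{d\,\lambda_{\max}(\Sigma)}$ and $\tr\Sigma^{-1}\le d/\lambda_{\min}(\Sigma)$, part (b) then gives their bound
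\[
  Y R_0(n)+\tilde O\big(C_\Sigma\sqrt d/\rho^2\big),\qquad
  C_\Sigma=\sqrt{\lambda_{\max}(\Sigma)}+1/\sqrt{\lambda_{\min}(\Sigma)},
\]
without their hypothesis $\lambda_{\min}(\Sigma)\ge\rho^{-4}/T$.
\end{remark}

\begin{remark}\label{rem:needed}
The restrictions on $\sigma$ and on $Y$ just mentioned are used in the proof in \cite{RSVW} but do not appear in its statement. Theorem~\ref{thm:main} covers all $\sigma$ and all $Y\ge Y_0$ by displaying the dependence on them. This dependence cannot be dropped: by Appendix~\ref{app:examples}, part (b) is false for large $Y$ without a first-batch term, and part (a) is false with $Y_0=\polylog(d,T)/\rho^2$ if $\sigma$ is unrestricted.
\end{remark}

\section{Overview: Key Techniques}\label{sec:overview}

The difficulty is selection bias: each context is Gaussian, but the chosen one is not. However, for any direction $v$, one of $\pm v$ has a nonnegative inner product with the current estimate. Pushing the winner's perturbation that way keeps it the winner. So selection only restricts a one-dimensional Gaussian to a half-line, and this cannot create a high density except far out in the tail.

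To bound $\lambda_j$ we must handle all directions at once. We replace $\sum_t(v\tran x_t)^2$ with $\sum_t|v\tran x_t|$, whose minimizer on the unit sphere is determined by $d-1$ of the contexts. For each choice of these, the other contexts are independent of the resulting direction, and the density bound applies.

Once $\lambda_j\ge R^2$, batch $j$ predicts the mean reward of any context of norm at most $R$ with variance at most $1$. It can therefore stand in for round $j$ of \ALG. Acting on the posterior mean is at least as good as following this simulated copy of \ALG, which gives part (a). For part (b), the least-squares estimate differs from the posterior mean by the inverse of the data's covariance matrix applied to a vector of bounded expected norm. After $j$ batches this difference is of order $1/j$, which sums to a logarithm.

\section{Analysis: Greedy Algorithms}\label{sec:analysis}

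Throughout, fix a batch-greedy-style algorithm with $Y\ge Y_0$, and put $\Lambda=Y/(44\kappa)^2$. The definition of $Y_0$ and the inequality $\sigma\ge\rho$ give
\begin{equation}\label{eq:Y}
  \Lambda\ge4R^2\qquad\text{and}\qquad Y\ge 88^2\,(d+\log T).
\end{equation}

\subsection{Data Diversity under Perturbations}

\begin{lemma}\label{lem:density}
Fix $w\in\R^d$, draw a tuple from $D$, and let $x$ be the context chosen by maximizing $w\tran x_a$. For every unit vector $v$, the variable $v\tran x$ has a density bounded by $\kappa$.
\end{lemma}

\begin{proof}
Replacing $v$ with $-v$ if necessary, assume $w\tran v\ge0$. Condition on the arms, means, sets and sizes. Let $\varphi$ be the standard Gaussian density and $L=\sqrt{2\log K}$. For every real $s$,
\begin{equation}\label{eq:hazard}
  \varphi(s)=\int_s^\infty y\,\varphi(y)\,dy
  \le L\int_s^\infty\varphi(y)\,dy+\int_L^\infty y\,\varphi(y)\,dy
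  \le L\int_s^\infty\varphi(y)\,dy+\frac1K .
\end{equation}

Fix an arm $a$ and a set $S\ni a$ with $\rho_S\ge\rho$. Condition further on all perturbations except the standard Gaussian coordinate $G=v\tran g_S$. Then $v\tran x_a=c+\rho_S G$ for a constant $c$. Increasing $G$ adds the same nonnegative amount to the score $w\tran x_{a'}$ of each $a'\in S$ and leaves the other scores unchanged. So if $a$ is chosen when $G=s$, it is chosen whenever $G\ge s$.

Let $q_a$ be the conditional probability that $a$ is chosen. By \eqref{eq:hazard}, $\varphi(s)\le Lq_a+1/K$ at every $s$ for which $a$ is chosen. Change variables from $G$ to $v\tran x_a$ and average over the other perturbations. For any Borel set $A\subset\R$ of Lebesgue measure $|A|$, we get
\[
  \Pr[a\text{ is chosen and }v\tran x_a\in A]
  \le\frac{|A|}{\rho}\Big(L\,\Pr[a\text{ is chosen}]+\frac1K\Big).
\]
Summing over the arms gives $\Pr[v\tran x\in A]\le(L+1)|A|/\rho=\kappa|A|$.
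\end{proof}

\begin{lemma}\label{lem:eig}
Let $x_1,\dots,x_Y\in\R^d$ be independent, with $Y\ge2d$. Suppose $v\tran x_t$ has a density bounded by $\kappa$ for every $t$ and every unit vector $v$. Then $\lambda=\lambda_{\min}(\sum_t x_tx_t\tran)$ satisfies
\[
  \Pr[\lambda\le\alpha\Lambda]\le\alpha^{Y/4}\qquad\text{for all }\alpha\in(0,1].
\]
\end{lemma}

\begin{proof}
No fixed hyperplane has positive probability, so almost surely any $d$ of the vectors are linearly independent. Let $v$ minimize $f(v)=\sum_t|v\tran x_t|$ over the unit sphere. Then $0<f(v)\le\sqrt{Y\lambda}$, by Cauchy--Schwarz applied at an eigenvector for $\lambda$.

We claim that $v$ is orthogonal to $d-1$ of the vectors. Otherwise there is a unit vector $u$ orthogonal to $v$ and to every $x_t$ with $v\tran x_t=0$. The function $s\mapsto f(v+su)$ is affine near $0$, so $f(v+su)\le f(v)$ for some $s\ne0$. As $\|v+su\|>1$, normalizing $v+su$ contradicts minimality.

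Thus $v=\pm v_J$ for some set $J$ of $d-1$ indices, where $v_J$ is a unit normal to $\{x_t:t\in J\}$. Fix $J$ and condition on these vectors. The remaining $m=Y-d+1\ge Y/2$ numbers $v_J\tran x_t$ have joint density at most $\kappa^m$. The $\ell_1$ ball of radius $b$ in $\R^m$ has volume $(2b)^m/m!$. There are at most $2^Y\le4^m$ sets $J$, and $m!\ge(m/e)^m\ge(Y/2e)^m$. Therefore
\[
  \Pr\big[\sqrt{Y\lambda}\le b\big]\le\sum_J\Pr[f(v_J)\le b]
  \le4^m\,\frac{(2\kappa b)^m}{m!}\le\Big(\frac{16e\,\kappa b}{Y}\Big)^m .
\]
Take $b=\sqrt\alpha\,Y/(44\kappa)$. Since $16e<44$, the right side is at most $\alpha^{m/2}\le\alpha^{Y/4}$.
\end{proof}

\begin{corollary}\label{cor:batch}
For each $j<n$, we have $\Pr[\lambda_j<R^2\mid\theta]\le T^{-3}$ and $\E[1/\lambda_j\mid\theta]\le2/\Lambda$. In particular, $Z_j$ is almost surely invertible.
\end{corollary}

\begin{proof}
Given $\theta$ and $h_{j-1}$, the vector $w_j$ is fixed, so the $Y$ contexts chosen in $B_j$ are independent and Lemmas~\ref{lem:density} and~\ref{lem:eig} apply. By \eqref{eq:Y}, taking $\alpha=1/4$ bounds the probability by $2^{-Y/2}\le T^{-3}$. Integrating the tail gives $\E[\Lambda/\lambda_j\mid\theta]\le1+\int_1^\infty y^{-Y/4}\,dy\le2$.
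\end{proof}

\subsection{Reward Simulation}

Let $U$ consist of a random seed for \ALG, tuples $C_1,\dots,C_n$ drawn from $D$, and standard Gaussians $\xi_1,\dots,\xi_n$. These are independent of one another and of $(\theta,h_n)$. Let $\Delta_j\ge0$ be the Bayesian regret of \ALG in its $j$-th round, so that $R_0(n)=\sum_{j\le n}\Delta_j$.

\begin{lemma}\label{lem:sim}
For each $j\le n$ there is a context $z'_j\in C_j$, determined by $(h_{j-1},U)$, such that
\[
  \E V(\theta)-\E[\theta\tran z'_j]\le\Delta_j+2W\,\E\|\theta\|/T^2 .
\]
\end{lemma}

\begin{proof}
We define two runs of \ALG on the tuples $C_1,\dots,C_n$, with the same seed. In the \emph{exact run}, when \ALG picks $z_j\in C_j$ in round $j<n$, we set
\[
  \hat\theta_j=Z_j^{-1}\sum_{t\in B_j}r_tx_t,\qquad s_j=z_j\tran Z_j^{-1}z_j,
\]
and give it the reward
\[
  y_j=\begin{cases}
    \hat\theta_j\tran z_j+\sqrt{1-s_j}\;\xi_j&\text{if }s_j\le1,\\
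    \theta\tran z_j+\xi_j&\text{if }s_j>1.
  \end{cases}
\]
Condition on $\theta$, $h_{j-1}$, the contexts chosen in $B_j$, the seed, $C_1,\dots,C_j$, and $\xi_1,\dots,\xi_{j-1}$. This fixes $Z_j$, $z_j$, and the earlier rounds of the run. The choices in $B_j$ do not depend on that batch's reward noise, so conditionally $\hat\theta_j\sim\mN(\theta,Z_j^{-1})$, independently of $\xi_j$. In both cases, then, $y_j\sim\mN(\theta\tran z_j,1)$. So the exact run is distributed as a real run of \ALG, jointly with $\theta$, and $\E V(\theta)-\E[\theta\tran z_j]=\Delta_j$ for all $j\le n$.

The \emph{blind run} is defined in the same way, except that the reward in the second case is $0$. It never consults $\theta$, so its $j$-th choice $z'_j$ is determined by $(h_{j-1},U)$.

We have $z'_j=z_j$ outside the event $\mE_j$ that $s_i>1$ for some $i<j$ in the exact run. Now $s_i>1$ requires $\|z_i\|>R$ or $\lambda_i<R^2$. By \eqref{eq:radius} and Corollary~\ref{cor:batch}, $\Pr[\mE_j\mid\theta]\le2/T^2$. Since $C_j$ is independent of $(\theta,\mathbf 1_{\mE_j})$, inequality \eqref{eq:width} gives
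\[
  \E[\theta\tran(z_j-z'_j)]\le W\,\E\big[\|\theta\|\,\mathbf 1_{\mE_j}\big]\le2W\,\E\|\theta\|/T^2 .\qedhere
\]
\end{proof}

\subsection{Regret Bound for \bg}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $\E[\theta\mid h_{j-1},U]=\bay_j$, and $z'_j$ belongs to a tuple independent of $h_{j-1}$,
\[
  \E[\theta\tran z'_j]=\E[(\bay_j)\tran z'_j]\le\E V(\bay_j).
\]
Combine this with Lemma~\ref{lem:sim}, multiply by $|B_j|\le Y$, and sum over $j$. For every batch-greedy-style algorithm, we obtain
\begin{equation}\label{eq:pred}
  \sum_{j\le n}|B_j|\,\big(\E V(\theta)-\E V(\bay_j)\big)\le Y R_0(n)+\frac{2W\,\E\|\theta\|}{T}.
\end{equation}
The expected reward of \bg in each round of $B_j$ is $\E V(\bay_j)$, so for this algorithm the left side is its Bayesian regret.
\end{proof}

\subsection{Regret Bound for \fg}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply \eqref{eq:pred} to the history of \fg. It remains to bound how far its expected reward in a round $t\in B_j$ falls short of $\E V(\bay_j)$. Let $x'_t$ be a context available in round $t$ that maximizes the inner product with $\bay_j$. The shortfall is
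\[
  \delta_j=\E\big[(\bay_j)\tran(x'_t-x_t)\big].
\]
By \eqref{eq:width}, $\delta_1\le W\|\pmt\|$. For $j\ge2$, the greedy choice gives $w_j\tran(x'_t-x_t)\le0$, so \eqref{eq:width} yields
\[
  \delta_j\le\E\big[(\bay_j-w_j)\tran(x'_t-x_t)\big]\le W\,\E\|\bay_j-w_j\| .
\]

Let $Z=Z_1+\dots+Z_{j-1}$. The law of each chosen context, given the past, does not depend on $\theta$. So the likelihood of $h_{j-1}$ is proportional to $\exp\big(-\frac12(\theta-w_j)\tran Z(\theta-w_j)\big)$, and the posterior mean satisfies $(Z+\Sigma^{-1})\bay_j=Zw_j+\Sigma^{-1}\pmt$. Rearranging,
\[
  w_j-\bay_j=Z^{-1}\Sigma^{-1}(\bay_j-\pmt)=\E\big[Z^{-1}\Sigma^{-1}(\theta-\pmt)\mid h_{j-1}\big].
\]
By the inequality between harmonic and arithmetic means, the operator norm of $Z^{-1}$ is at most
\[
  \frac1{\sum_{i<j}\lambda_i}\le\frac1{(j-1)^2}\sum_{i<j}\frac1{\lambda_i}.
\]
Apply Jensen's inequality, then condition on $\theta$ and use Corollary~\ref{cor:batch}:
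\[
  \E\|w_j-\bay_j\|\le\E\big[\|Z^{-1}\|\,\|\Sigma^{-1}(\theta-\pmt)\|\big]
  \le\frac{2\,\E\|\Sigma^{-1}(\theta-\pmt)\|}{(j-1)\Lambda}
  \le\frac{2\sqrt{\tr\Sigma^{-1}}}{(j-1)\Lambda}.
\]
The last step uses $\Sigma^{-1}(\theta-\pmt)\sim\mN(0,\Sigma^{-1})$. Since $Y/\Lambda=(44\kappa)^2$, the total shortfall is
\[
  \sum_{j\le n}|B_j|\,\delta_j\le WY\|\pmt\|+2\,(44\kappa)^2\,W\,(1+\log T)\sqrt{\tr\Sigma^{-1}} .
\]
Adding this to \eqref{eq:pred} completes the proof.
\end{proof}

\appendix

\section{Examples for Remark~\ref{rem:needed}}\label{app:examples}

\subsection{The first batch must be paid for}

Let $d=1$ and $Y=T$. Take two arms with means $\pm1$ and a common perturbation of size $1$. \fg never receives data and always plays the same arm, say the one with mean $b$. Under the prior $\mN(-b,1)$, the algorithm that plays the other arm earns $2$ more per round in expectation. So \fg has Bayesian regret $Y R_0(1)+2Y$, although $C_\Sigma\sqrt d/\rho^2=2$.

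\subsection{The batch length must depend on $\sigma$}

Let $d\to\infty$, and call a probability \emph{negligible} if it is $d^{-\omega(1)}$. Set
\[
  \rho=d^{-0.5},\quad\sigma=d^{-0.1},\quad\gamma=d^{-0.15},\quad\tau=d^{-0.4},\quad
  T=\lceil d^{1.2}\rceil,\quad\ell=\lceil\log^2d\rceil .
\]
Arms 1 and 2 have means $e_1/2$ and $(e_1+e_2)/2$ and share a perturbation of size $\rho$. Arm 3 has mean $0$ and its own perturbation of size $\sigma$. On an event $H$ of probability $1/3$, let $\theta=\ell e_1+\gamma e_2+\zeta$, where $\zeta$ has independent $\mN(0,\tau^2)$ entries in coordinates $3,\dots,d$ and zeros elsewhere. Off $H$, let $\theta=\ell e_1-\gamma e_2$. A Gaussian tail bound gives the following fact.
\begin{itemize}
\item[$(*)$] If $u$ has first coordinate $\ell$ and $\|u\|\le(\log d)/\sigma$, then $u$ scores arm 1 strictly above arm 3, except with negligible probability.
\end{itemize}

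Let \ALG play arm 3 for $\ell$ rounds. Given $\theta$, the residuals $r_t-\ell\,e_1\tran x_t$ are independent centered Gaussians. Their variance is $1+o(1)$ off $H$ and, except with negligible probability, $2+o(1)$ on $H$. Comparing their mean square with $3/2$ therefore detects $H$ with negligible error. \ALG then plays the better of arms 1 and 2. Each initial round costs $O(\ell)$. By $(*)$ and Cauchy--Schwarz, the remaining rounds cost $o(1)$ in total. Thus $R_0(T)=O(\ell^2)$.

Now consider the policy that always plays arm 1. Let $c\in\R^T$ list the second coordinates of its contexts, and let $X\in\R^{T\times(d-2)}$ list their coordinates $3,\dots,d$. Given the contexts, the reward vector is Gaussian both on and off $H$. The means differ by $2\gamma c$, and the covariances are $I+\tau^2XX\tran$ and $I$. Since $y-\log(1+y)\le y^2/2$ for $y\geq 0$, the KL-divergence of the history's law on $H$ from its law off $H$ is at most
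\[
  \E\big[2\gamma^2\|c\|^2+\tfrac14\tau^4\|XX\tran\|_F^2\big]
  =O(\gamma^2\rho^2T+\tau^4\rho^4T^2d)=O(d^{-0.1}).
\]
By Pinsker's inequality and Doob's maximal inequality, with probability $1-o(1)$ the posterior probability of $H$ stays below $1/2$ throughout. Since $\E\|\theta\|=O(1/\sigma)$, Doob's inequality also keeps the norm of the posterior mean below $(\log d)/\sigma$ with probability $1-o(1)$. While both bounds hold, the posterior mean prefers arm 1 to arm 2 and, by $(*)$, to arm 3 except with negligible probability.

So with probability $1-o(1)$, \bg agrees with this policy in all $T$ rounds. On $H$ it then loses at least $\gamma/2$ per round, so its Bayesian regret is $\Omega(\gamma T)=\Omega(d^{1.05})$. But for $Y=\polylog(d,T)/\rho^2$ we have $Y R_0(n)\le d\,\polylog(d)$.

\end{document}
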